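# A Note on Refined Quantile Coupling Inequalities: Necessary and Sufficient Conditions in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_n$ be the normalized sum of $n$ i.i.d. centered random vectors in $\mathbb R^d$ with identity covariance and characteristic function $v$. Couple $S_n$ with a standard normal vector $Z$ by the Brenier map, which is the quantile transform when $d=1$. For each $\alpha\in[1/2,1]$ we determine when
$$|S_n-Z|\le Cn^{-\alpha}+Cn^{-1}|S_n|^3\quad\text{for } |S_n|\le\varepsilon\sqrt n,$$
with constants that may depend on the distribution but not on $n$. This holds if and only if the summands have an exponential moment, their third moments vanish and, when $\alpha>1/2$, $\liminf_{|t|\to\infty}|t|^{2/(2\alpha-1)}(1-|v(t)|)>0$. If one of these conditions fails, no coupling satisfies the inequality. A version with more matching moments is proved for a stated range of $\alpha$.

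**Keywords:** Quantile coupling; Brenier map; Cramér's condition; Large deviation; Harnack inequality

## 1 Introduction

The strong approximations of Komlós, Major and Tusnády (1975) rest on a quantile inequality. For a normalized sum $S_n$ of i.i.d. variables with an exponential moment, it bounds the distance to a normal variable by $C(1+S_n^2)/\sqrt n$ as long as $|S_n|\le\varepsilon\sqrt n$. Carter and Pollard (2004) sharpened it for the symmetric binomial distribution. Zhou (2006) proved the bound $C/\sqrt n+C|S_n|^3/n$ when the third moment vanishes, and showed that Cramér's condition lowers the first term to $C/n$. See also Mason and Zhou (2012).

We strengthen Zhou's theorems in three ways. Cramér's condition is replaced by a weaker condition which is also necessary, and which some finitely supported distributions satisfy. Every intermediate rate $n^{-\alpha}$ is characterized. Finally, the results hold in every fixed dimension for the Brenier map, the multivariate quantile transform studied by Chernozhukov, Galichon, Hallin and Henry (2017).

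The closest work on the arithmetic condition is Bobkov (2018). For $d=1$ he showed that, up to logarithmic factors, $1-|v(t)|\ge c|t|^{-p}$ with $p\ge2$ is equivalent to a Kolmogorov error $n^{-1/2-1/p}$ in the one-term Edgeworth expansion. Our exponent is the same as his, but our equivalence has no logarithmic loss and extends over the large deviation range. Klartag and Sodin (2012) obtained the Kolmogorov rate $1/n$ for weighted sums. Laha and Austern (2026) give one-dimensional coupling bounds with explicit constants at the scale $(\log n)/n$, under assumptions on Stein kernels.

In several dimensions, Einmahl (1989) and Götze and Zaitsev (2001) use coordinatewise conditional quantiles of smooth or smoothed distributions. Bonis (2020) and Fang and Koike (2023) bound moments of the coupling error. A pointwise bound for the Brenier map needs other methods, since this map cannot be read off from tail probabilities and may be discontinuous. We use a Harnack inequality and a maximum principle for its potential.

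Section 2 states the results. Section 3 proves a coupling inequality under a general assumption that does not involve sums. Section 4 verifies that assumption for sums and proves necessity. Section 5 contains examples.

## 2 Basic Results

Let $X_1,X_2,\ldots$ be i.i.d. in $\mathbb R^d$ with mean zero and identity covariance. Put
$$S_n=n^{-1/2}\sum_{i=1}^nX_i,\qquad v(t)=Ee^{it\cdot X_1}.$$
Let $Z$ be standard normal, with law $\gamma$ and density $\varphi$.

For every probability measure $\mu$ there is a convex $u:\mathbb R^d\to\mathbb R$ such that $\nabla u(Z)$ has law $\mu$, and $\nabla u$ is unique almost everywhere (McCann (1995)). This is the Brenier map. When $\mu$ is the law of $S_n$, we call $\widetilde S_n=\nabla u(Z)$ the *quantile coupling*. For $d=1$ it is the usual one.

**Proposition 1** (Zhou (2006), Theorems 1 and 2). *Let $d=1$, $Ee^{a|X_1|}<\infty$ for some $a>0$, and $EX_1^3=0$. There are $C,\varepsilon>0$ such that, for all $n$,*
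$$|\widetilde S_n-Z|\le \frac{C}{n^{\alpha}}+\frac Cn|\widetilde S_n|^3\quad\text{a.s. on }\{|\widetilde S_n|\le\varepsilon\sqrt n\}\tag{1}$$
*with $\alpha=1/2$. If $\limsup_{|t|\to\infty}|v(t)|<1$, one may take $\alpha=1$.*

For $\alpha>1/2$ consider the condition
$$\liminf_{|t|\to\infty}|t|^{2/(2\alpha-1)}\,(1-|v(t)|)>0.\tag{$D_\alpha$}$$
By convention, $(D_{1/2})$ always holds. Our main result is the following.

**Theorem 1.** *Let $d\ge1$ and $1/2\le\alpha\le1$. The following are equivalent.*

*(a) The quantile coupling satisfies (1) for all $n$, with $C,\varepsilon>0$ independent of $n$.*

*(b) Some couplings $(\widetilde S_n,Z)$ of the laws of $S_n$ and $Z$ have this property.*

*(c) $Ee^{a|X_1|}<\infty$ for some $a>0$, all third moments of $X_1$ vanish, and $(D_\alpha)$ holds.*

Thus the exact substitute for Cramér's condition at the rate $1/n$ is $\liminf|t|^2(1-|v(t)|)>0$. At $\alpha=1/2$, the Carter–Pollard form of the inequality holds in every dimension with no smoothness assumption. Theorem 1 is the case $k=3$ of the next result.

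**Theorem 2.** *Let $k\ge3$ be an integer and $\frac{3(k-1)}{2(k+3)}\le\alpha\le\frac{k-1}2$. Theorem 1 remains true if the bound in (1) is replaced by*
$$Cn^{-\alpha}+Cn^{-(k-1)/2}|\widetilde S_n|^k,$$
*and the third moment condition is replaced by the requirement that $X_1$ and $Z$ have the same moments up to order $k$.*

The bound can also be expressed through the normal vector.

**Corollary 1.** *Under condition (c) of Theorem 2, there are $C,\varepsilon>0$ such that the quantile coupling satisfies, for all $n$,*
$$|\widetilde S_n-Z|\le Cn^{-\alpha}+Cn^{-(k-1)/2}|Z|^k\quad\text{a.s. on }\{|Z|\le\varepsilon\sqrt n\}.$$

**Remark 1.** The constants depend on $d$, $k$, $\alpha$ and the law of $X_1$, and are not explicit. The lower bound on $\alpha$ in Theorem 2 is used only in (17) below. For $k\ge4$ we do not know whether it can be relaxed to $\alpha\ge1/2$ in every dimension.

## 3 Quantile Coupling under a General Assumption

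We write $B(x,r)$ for a closed ball, $B_r=B(0,r)$, and $F^r$ for the closed $r$-neighbourhood of a set $F$. We use four known facts.

* **Contraction.** Suppose probability densities $e^{-U}$ and $e^{-W}$ on $\mathbb R^d$ are smooth, with $D^2U\le aI$ and $D^2W\ge bI$, $b>0$. The Brenier map from the first to the second is a smooth diffeomorphism (Cordero-Erausquin and Figalli (2019)) and is $\sqrt{a/b}$-Lipschitz (Caffarelli (2000); see Kolesnikov (2011)).
* **Isoperimetry.** $\gamma(F^r)\ge\Phi(\Phi^{-1}(\gamma(F))+r)$, where $\Phi$ is the standard normal distribution function (Borell (1975)).
* **The Jörgens–Calabi–Pogorelov theorem.** If $U:\mathbb R^d\to\mathbb R$ is convex and $\partial U(F)$ has the same volume as $F$ for every compact $F$, then $U$ is a quadratic polynomial (see Figalli (2017), Chapter 4).
* **Strassen's theorem** (1965). Probability measures $\nu,\mu$ have a coupling concentrated on a closed set $\Gamma$ if $\nu(F)+\mu(F')\le1$ for all compact $F,F'$ with $(F\times F')\cap\Gamma=\emptyset$.

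In this section $\mu$ is any probability measure and $T=\nabla u$ is its Brenier map. Let $A\ge1$, $0<h<1$, $\lambda=\log(1/h)$, $\lambda^2\le R\le1/h$ and $0<\sigma\le1/4$. We assume that there is a probability measure $\nu$ with density $q=\varphi e^V$ such that:

**(A1)** $V$ is smooth, $\|D^2V\|\le\sigma$ on $\mathbb R^d$, and $|\nabla V(0)|\le1$.

**(A2)** Some coupling $(Y,S)$ of $\nu$ and $\mu$ has $|Y-S|\le h$ a.s. on $\{\min(|Y|,|S|)\le R\}$.

**(A3)** If $|y|\le R$, $h\le r\le1/(1+|y|)$, and $\zeta$ is smooth with support in $B(y,r)$, then
$$\Big|\int\zeta\,d(\mu-\nu)\Big|\le Ah^2r^dq(y)\|D^2\zeta\|_\infty.$$

Let $T_0=\nabla u_0$ be the Brenier map from $\gamma$ to $\nu$.

**Theorem 3.** *Assume (A1)–(A3). There are $c,C,h_*>0$, depending only on $d$ and $A$, such that for $h\le h_*$, $|x|\le cR$ and $y\in\partial u(x)$:*

*(i) $|y-T_0x|\le C\sqrt{hR}$;*

*(ii) if $\sigma+hR\le h^{1/A}$, then $|y-T_0x|\le C(h+h^2R^3+\sigma hR^2)$.*

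Throughout the proof $h$ is sufficiently small. We begin with the smooth map.

**Lemma 1.** *We have $\|D^2u_0-I\|\le\sigma$ and $|T_0(0)|\le C$. If $k\ge3$, $0<\eta\le a$ and $|\nabla V(y)|\le a+\eta|y|^k$ for all $y$, then $|T_0x-x|\le C_k(a+\eta|x|^k)$ for all $x$.*

**Proof.** Contraction, applied to $T_0$ and its inverse, gives the first bound. By (A1), $E|T_0Z|\le C$, so $|T_0(0)|\le C$. Consequently $m(x)=T_0x-\nabla V(T_0x)$ satisfies $m(x)\cdot x\ge(\frac34-\frac5{16})|x|^2-C|x|\ge-C$.

For a unit vector $e$, put $b(x)=e\cdot(T_0x-x)$. Differentiating
$$\log\det D^2u_0=\tfrac12|T_0x|^2-\tfrac12|x|^2-V(T_0x)$$
in the direction $e$ gives
$$b=(\partial_eV)(T_0x)+\operatorname{tr}\big((D^2u_0)^{-1}D^2b\big)-m\cdot\nabla b.$$
Since $b$ grows at most linearly, $b-K\eta|x|^k$ attains its maximum. At a maximum point the equation yields
$$b\le C'(a+\eta|x|^k)+C'K\eta|x|^{k-2},$$
with $C'$ independent of $K$. For $K=2C'$ the maximum is therefore at most $C_ka$. ∎

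Put $f=u-u_0$ and $g=u_0^*-u^*$, where the star denotes the convex conjugate. Let $D(x,y)=u_0(x)+u_0^*(y)-x\cdot y$. Young's inequality and Lemma 1 give
$$g(y)\le f(x)+D(x,y),\qquad \tfrac14|y-T_0x|^2\le D(x,y)\le|y-T_0x|^2,\tag{2}$$
with equality in the first relation when $y\in\partial u(x)$. In (A2) we may take $Y=T_0Z$.

Write $\partial f(x)=\partial u(x)-T_0x$. For $p\in\partial f(x)$ we have $f(x')\ge f(x)+p\cdot(x'-x)-|x'-x|^2$. This has two consequences, for every $\ell>0$:
$$|p|\le\ell+\ell^{-1}\operatorname{osc}_{B(x,\ell)}f,\tag{3}$$
$$|p|\ge\ell\ \Longrightarrow\ |\nabla f|\ge\ell/2\ \text{ a.e. on a ball of radius }\ell/32\text{ inside }B(x,\ell).\tag{4}$$
For (4), use $(\nabla f(x')-p)\cdot(x'-x)\ge-2|x'-x|^2$ on the ball centered at $x+\ell p/(8|p|)$.

Add a constant to $u$ so that the smallest median of $f(Z)$ is zero.

**Lemma 2.** *If $\lambda\le s\le cR$, $x\in B_{10s}$ and $p\in\partial f(x)$, then $|f(x)|\le C_0hs$ and $|p|\le C\sqrt{hs}$.*

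**Proof.** Let $H(t)=P(f(Z)\le t)$ and $J(t)=P(g(S)\le t)$. Since $g(TZ)\ge f(Z)$, we have $J\le H$.

Suppose $|Z|\le R/3$ and $Z\in\{f\le t\}^h$. Then (A2) and (2) give $g(S)\le t+9h^2$. By isoperimetry, for $|a|\le R/5$,
$$H(t)\ge\Phi(a)\ \Longrightarrow\ J(t+9h^2)\ge\Phi(a+h)-e^{-R^2/20}\ge\Phi(a+h/2).$$
Let $1\le a\le R/6$. Iterating from the median gives $J(27ha)\ge\Phi(a)$. Also $H(-36ha)<\Phi(-a)$, since otherwise the iteration would produce a negative median. By (2), outside a set of $\gamma$-measure at most $2\Phi(-a)\le e^{-a^2/2}$,
$$-36ha\le f\le f+\tfrac14|\nabla f|^2\le27ha.$$

Take $a=12s$. Every ball of radius at least $h/32$ in $B_{11s}$ has measure greater than $e^{-72s^2}$. So $|f|+|\nabla f|^2\le Chs$ on a subset of it of positive measure. Now (4) bounds $|p|$, and the bound on $|f|$ follows. ∎

This proves part (i) of Theorem 3. From now on assume $\sigma+hR\le h^{1/A}$, and let $\lambda\le s\le cR$.

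The next two lemmas follow the idea of Goldman, Huesmann and Otto (2018) that an optimal displacement is close to a harmonic gradient on scales above the roughness of the data. Put
$$\mathcal E(z,r)^2=r^{-d}\int_{B(z,r)}|\nabla f|^2.$$
For a small fixed $c_0$, consider pairs $(z,r)$ with $|z|\le10s$ and $4h\le r\le c_0/s$. Call such a pair *flat* if $|p|\le r/4$ for all $p\in\partial f(x)$ with $x\in B(z,6r)$. By (4), there is $c_1>0$ such that $\mathcal E(z,7r)\le c_1r$ implies flatness.

**Lemma 3.** *Let $(z,r)$ be flat. For every constant $m$,*
$$\mathcal E(z,r)^2\le Ch^2+Cr^{-d-2}\int_{B(z,4r)}\big(|f-m|^2+|\nabla f|^2|f-m|\big).\tag{5}$$
*If $\zeta$ is smooth with support in $B(z,2r)$, and $\mathcal E=\mathcal E(z,5r)$, then*
$$\Big|\int\nabla\zeta\cdot\nabla f\,d\gamma\Big|\le C\varphi(z)r^d\|D^2\zeta\|_\infty\,(h^2+\mathcal E^2+\sigma r\mathcal E),\tag{6}$$
$$\Big|\int\nabla\zeta\cdot\nabla f\,dx\Big|\le Cr^d\|D^2\zeta\|_\infty\,\big(h^2+\mathcal E^2+(\sigma+sr)r\mathcal E\big).\tag{7}$$

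**Proof.** Put $\hat T=T_0^{-1}T$ and $\hat S=T_0^{-1}S$. Then $|\hat Tx-x|\le2|\nabla f(x)|$.

If $\hat Tx\in B(z,4r)$, then $|x-\hat Tx|\le r$. Otherwise, let $x'$ lie on the segment from $\hat Tx$ to $x$, at distance $r$ from $\hat Tx$. Monotonicity of $\partial u$ gives $|p|\ge3r/4$ for $p\in\partial f(x')$, contrary to flatness.

Let $\chi(x)=\min\{1,(3-|x-z|/r)_+\}$. Since $TZ$ and $S$ have the same law, (2) and (A2) give
$$E\chi^2(\hat TZ)\big(f(Z)-m+\tfrac14|\nabla f(Z)|^2\big)\le E\chi^2(\hat S)(g(S)-m)\le E\chi^2(\hat S)\big(f(Z)-m+h^2\big).$$
All these integrands vanish unless $Z\in B(z,4r)$. On that event,
$$|\chi^2(\hat S)-\chi^2(\hat TZ)|\le2\chi(\hat TZ)N+N^2,\qquad N=2(|\nabla f(Z)|+h)/r.$$
Use Young's inequality to absorb the product containing $\chi(\hat TZ)|\nabla f|$ into the left side. Since $\chi(\hat Tx)=1$ on $B(z,r)$ and $\varphi\asymp\varphi(z)$ on $B(z,6r)$, we obtain (5).

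Next put $\tilde\zeta(y)=\zeta(y-T_0z+z)$. Then
$$\int\tilde\zeta\,d(\mu-\nu)=\int\big(\tilde\zeta(Tx)-\tilde\zeta(T_0x)\big)\,d\gamma(x).$$
The integrand vanishes outside $B(z,5r)$. On this ball, Taylor's formula and Lemma 1 show that it equals
$$\nabla\zeta\cdot\nabla f+O\big(\|D^2\zeta\|_\infty(|\nabla f|^2+\sigma r|\nabla f|)\big).$$
Now (A3) gives (6). Finally, (7) follows from $\varphi(x)/\varphi(z)=1+O(sr)$ and $\|\nabla\zeta\|_\infty\le Cr\|D^2\zeta\|_\infty$. ∎

Fix a smooth radial probability density $\kappa$, supported in $B_1$ and positive on $B_{1/2}$. Put $\kappa_t=t^{-d}\kappa(\cdot/t)$. The function $\kappa_1-\kappa_2$ is radial with integral zero, so it equals $\Delta\psi$ for a smooth $\psi$ supported in $B_2$. With $\psi_t=t^{2-d}\psi(\cdot/t)$,
$$f*\kappa_t(x)-f*\kappa_{2t}(x)=-\int\nabla\zeta\cdot\nabla f,\qquad\zeta=\psi_t(x-\cdot).\tag{8}$$
The $i$th derivative of the left side is given by the same formula with $\partial_i\psi_t$ in place of $\psi_t$.

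**Lemma 4.** *There is $c_2>0$ with the following property. Suppose $|z|\le9s$, $r_*\le c_0/s$, $h\le M\le c_2r_*$ and $\operatorname{osc}_{B(z,r_*)}f\le Mr_*$. Then $|p|\le CM$ for all $p\in\partial f(x)$ with $x\in B(z,r_*/2)$. Moreover, for $x\in B(z,r_*/8)$ and $t\le r_*/20$,*
$$|f(x)-f*\kappa_t(x)|\le CMr_*\Big(\frac M{r_*}\log\frac{r_*}M+\sigma+sr_*\Big).\tag{9}$$

**Proof.** After recentering, halving $r_*$ and doubling $M$, it suffices to prove the first assertion at the center. Write $\mathcal E(r)=\mathcal E(z,r)$ and $r_1=r_*/8$. By (3), $|p|\le2\sqrt{Mr_*}$ on $B(z,7r_1)$. Hence $(z,r_1)$ is flat, and (5) gives $\mathcal E(r_1)\le CM$.

We claim that, for suitable constants $\Lambda$ and $K$,
$$\mathcal E(r)\le\Lambda M\quad\text{for }KM\le r\le r_1.\tag{10}$$
Let $\theta$ and $\tau$ be small. For $r\ge\tau r_1$, (10) holds if $\Lambda\ge C\tau^{-d/2}$. Let $KM\le r<\tau r_1$, and suppose (10) holds on $[2r,r_1]$. If $K\ge\max(4,\Lambda/c_1)$, then $(z,r')$ is flat for all $r'\in[r,r_1/7]$.

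For $x\in B(z,4r)$ and $\theta r\le t<\tau r_1$, apply (7) with radius $3\max(r,t)$ to the derivative of (8). This gives
$$|\nabla f*\kappa_t(x)-\nabla f*\kappa_{2t}(x)|\le C_\theta\big(\Lambda^2M^2/t+(\sigma+st)\Lambda M\big).$$
Sum over $t=2^j\theta r<\tau r_1$. There are at most $C_\theta\lambda$ terms. At the first scale $t\ge\tau r_1$, the bound on $\mathcal E(r_1)$ gives $|\nabla f*\kappa_t(x)|\le C_\tau M$. Thus
$$\sup_{B(z,4r)}|\nabla f*\kappa_{\theta r}|\le C_\tau M+C_\theta(\Lambda/K+\sigma\lambda+\tau)\Lambda M.$$
Also $\|f-f*\kappa_{\theta r}\|_{L^2(B(z,4r))}\le\theta r\|\nabla f\|_{L^2(B(z,5r))}$. With $m=f*\kappa_{\theta r}(z)$ we obtain
$$r^{-1-d/2}\|f-m\|_{L^2(B(z,4r))}\le\vartheta\Lambda M,\qquad\vartheta=C\theta+C_\tau/\Lambda+C_\theta(\Lambda/K+\sigma\lambda+\tau).$$
Since $|\nabla f|\le r$ on this ball, (5) and the Cauchy–Schwarz inequality give
$$\mathcal E(r)^2\le C(\Lambda^{-2}+\vartheta+\vartheta^2)\Lambda^2M^2.$$
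Choose $\theta,\tau,\Lambda,K$ in this order, and recall that $\sigma\lambda\to0$ as $h\to0$. The right side is then at most $\Lambda^2M^2$, and (10) follows by downward induction.

For small $c_2$ we have $KM<\tau r_1$. So $(z,KM)$ is flat, which proves the first assertion.

It follows that $(x,t')$ is flat for $x\in B(z,r_*/8)$ and $C'M\le t'\le r_*/20$. By (7) and (8),
$$|f*\kappa_{t'}(x)-f*\kappa_{2t'}(x)|\le C\big(M^2+(\sigma+st')t'M\big).$$
Sum over $t'=t/2,t/4,\ldots$ down to the order of $M$. At the last scale use $|f-f*\kappa_{t'}|\le CMt'$. This gives (9). ∎

Lemma 2 does not supply the small oscillation that Lemma 4 requires in the tails. We obtain it near the points where a barrier touches $f$. The use of a Harnack inequality inherited from the linearized equation is in the spirit of Savin (2007).

Let $\bar f$ be $f$ composed with the nearest point projection onto $B_{10s}$. By Lemma 2, $|\bar f|\le C_0hs$ and $\bar f$ is $C$-Lipschitz. Fix a sign $\pm$ and put $K_0=2C_0+1$.

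**Lemma 5.** *There are $c_*,C_*>0$ such that the following holds with $\rho=c_*/s$. Let $b$ be $K_0h$-Lipschitz and let $m$ be a constant. Suppose $w=m+b\mp\bar f$ is nonnegative on $\mathbb R^d$, and $w\ge C_0hs$ for $|x|\ge5s$. Then*
$$\sup_{B(x,\rho)}w\le C_*(w(x)+h\rho)\quad\text{whenever }w(x)\le\rho^2.$$

**Proof.** *Step 1.* Let $0<\epsilon<1/2$. We claim that if $c_*$ is small enough, and then $h$ is small enough,
$$|x|\le5s,\quad w(x)\le\rho^2\ \Longrightarrow\ w\le w(x)+\epsilon\rho^2\ \text{ on }B(x,100\rho).\tag{11}$$
If not, there is a sequence of counterexamples along which $s\rho$, $\sigma$ and $h/\rho$ tend to zero. Along it define
$$U_j(\xi)=\frac{u(x+\rho\xi)-u(x)-\rho\,T_0x\cdot\xi}{\rho^2}=\frac{|\xi|^2}2+\frac{f(x+\rho\xi)-f(x)}{\rho^2}+o(1).$$
Here and below $o(1)$ is locally uniform. The hypotheses give $\pm(U_j-|\xi|^2/2)\le1+o(1)$, and $U_j(0)=0$.

Divide the law of $((Z-x)/\rho,(TZ-T_0x)/\rho)$ by $\rho^d\varphi(x)$. The resulting measure is carried by the graph of $\partial U_j$, and both its marginals converge vaguely to Lebesgue measure. For the second marginal this follows from (A2), the local bound $|\nabla\log q|\le Cs$, and $\varphi(x)/q(T_0x)=\det D^2u_0(x)\to1$.

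Take the upper sign. A subsequence of $U_j$ converges locally uniformly to a finite convex function $U\le|\xi|^2/2+1$. Let $F$ be compact. Every neighbourhood of $\partial U(F)$ eventually contains the image under $\partial U_j$ of a fixed neighbourhood of $F$. Comparing the marginals gives $\operatorname{vol}F\le\operatorname{vol}\partial U(F)$.

Conversely, almost every $y\in\partial U(F)$ is a subgradient of $U$ at only one point. Let $F'$ be a compact set of such $y$. By stability of a unique minimizer of a convex function, every neighbourhood of $F$ eventually contains the preimage under $\partial U_j$ of a fixed neighbourhood of $F'$. Thus $\operatorname{vol}F'\le\operatorname{vol}F$, and so $\operatorname{vol}\partial U(F)=\operatorname{vol}F$.

By the Jörgens–Calabi–Pogorelov theorem, $U$ is quadratic. Its Hessian is at most $I$ and has determinant one, so it equals $I$. The upper bound excludes a linear term. Hence $U=|\xi|^2/2$.

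For the lower sign, convexity and $U_j(0)=0$ give $0\le U_j^*(y)\le|y|^2/2+1+o(1)$. The same argument, with the marginals exchanged, shows that a subsequence of $U_j^*$ tends to $|y|^2/2$ plus a constant. Again $U_j\to|\xi|^2/2$.

In both cases $f-f(x)=o(\rho^2)$ on $B(x,100\rho)$. The same is true of $b-b(x)$, a contradiction. This proves (11).

*Step 2.* Suppose $|x|\le5s$ and $\omega=\sup_{B(x,100\rho)}w\le2\epsilon\rho^2$. Apply (9) with $r_*=100\rho$ and $Mr_*=\omega+200K_0h\rho$. For $x'\in B(x,\rho)$ and $t\in\{\rho,4\rho\}$,
$$|w(x')-w*\kappa_t(x')|\le\vartheta\omega+Ch\rho,\qquad\vartheta=C\big(\epsilon\log(1/\epsilon)+\sigma+c_*\big).$$
Since $w\ge0$ and $\kappa_\rho(x'-\cdot)\le C\kappa_{4\rho}(x-\cdot)$, it follows that
$$\sup_{B(x,\rho)}w\le C_1(w(x)+h\rho+\vartheta\omega),\tag{12}$$
where $C_1$ does not depend on $\epsilon$ or $c_*$.

*Step 3.* Put $C_*=C_1+K_0+3$ and
$$e(x)=\sup_{B(x,\rho)}w-C_*(w(x)+h\rho),\qquad e_*=\sup\{e(x):w(x)\le\rho^2\}<\infty.$$
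Suppose $w(x)\le\rho^2$ and $e(x)>0$. Then $|x|<5s$, since otherwise $\sup_{B(x,\rho)}w\le3w(x)+K_0h\rho$. By (11), $w(x)\le\epsilon\rho^2$ and hence $\omega\le2\epsilon\rho^2\le\rho^2$.

Applying the definition of $e_*$ one hundred times gives $\omega\le C'(w(x)+h\rho+e_*)$, where $C'$ depends only on $C_*$. Choose $\epsilon$ and $c_*$ so that $C_1C'\vartheta\le1/2$. Then (12) gives $e(x)\le e_*/2$. Taking the supremum shows that $e_*>0$ is impossible. ∎

**Lemma 6.** $\ \operatorname{osc}_{B_{cR}}f\le\Omega:=C\big(h^2R^2+\sigma hR+(h^2+\sigma h)\lambda^C\big)$.

**Proof.** Let $L=\Delta-x\cdot\nabla$, and let $P_t$ be its semigroup. Thus $P_t\bar f(z)=\int\bar f\,k_t\,dx$, where $k_t$ is the density of $N(e^{-t}z,(1-e^{-2t})I)$. Put
$$F=P_{\rho^2}\bar f,\qquad\delta_s=h^2s^2+\sigma hs.$$

*Step 1.* Let $w$ be as in Lemma 5. Suppose $|z|\le5s$ and $w(z)\le Ch\rho$ for a fixed constant $C$. We show that
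$$|F(z)-f(z)|\le C(h^2\lambda+\sigma h\rho),\qquad|LF(z)|\le C_2\delta_s.\tag{13}$$
Put $N=\lambda^{2/3}$. Then $he^{CN}/\rho\to0$, while $e^{-cN^2}$ is smaller than every power of $h$. Iterating Lemma 5 gives $w(x)\le Ch\rho\,e^{C|x-z|/\rho}$ on $B(z,3N\rho)$. By Lemma 4,
$$|p|\le Che^{C|x-z|/\rho}\quad\text{for }p\in\partial f(x),\ x\in B(z,2N\rho).\tag{14}$$

Let $t=r^2$ with $C'h\le r\le\rho$ and $C'$ large. Every pair $(z',r)$ with $|z'-z|\le Nr$ is flat. Indeed, the bound in (14) is $O(h)$ on the relevant ball if $r\le\rho/N$, and it is $o(r)$ otherwise. Now
$$LP_t\bar f(z)=\partial_tP_t\bar f(z)=-\int\nabla(k_t/\varphi)\cdot\nabla\bar f\,d\gamma.$$
Use a smooth partition of unity on a grid of mesh comparable to $r$ to split $k_t/\varphi$ into pieces $\zeta_j$ supported in $B(z_j,2r)$. Since $rs\le1$, the pieces with $|z_j-z|\le Nr$ satisfy
$$\varphi(z_j)r^d\|D^2\zeta_j\|_\infty\le Cr^{-2}e^{-c|z_j-z|^2/r^2}.$$
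Apply (6) and (14) to these pieces. The others contribute $O(r^{-1}e^{-cN^2})$ in total, because $\bar f$ is Lipschitz. Therefore
$$|\partial_tP_t\bar f(z)|\le C(h^2/t+\sigma h/\sqrt t).$$
At $t=\rho^2$ this is the second bound in (13). At $t=(C'h)^2$, (14) gives $|P_t\bar f(z)-f(z)|\le Ch^2$. Integration in $t$ gives the first bound.

*Step 2.* Let $b=b_1+b_2$, where
$$b_2(x)=2C_0h\log(1+e^{|x|-3s}),$$
and $b_1$ is any nonnegative $h$-Lipschitz function with $b_1(0)=0$. Since $e^{-s}\le h$, direct computation gives

* $b_2\le Ch^2$ on $B_{2s}$;
* $b_2\ge4C_0hs$ for $|x|\ge5s$;
* $Lb_2\le h^2$ for $|x|\ge\rho$.

Put $m=\max(\pm\bar f-b)$. Then $w=m+b\mp\bar f$ satisfies the hypotheses of Lemma 5 and vanishes at some $z_1\in B_{5s}$. Since $|F|\le C_0hs$, the function $\pm F-b$ also attains its maximum at some $z_2\in B_{5s}$. By (13) at $z_1$,
$$\pm F(z_2)-b(z_2)\ge m-C(h^2\lambda+\sigma h\rho).\tag{15}$$
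As $|P_{\rho^2}b(z_2)-b(z_2)|\le Ch\rho$, we get $P_{\rho^2}w(z_2)\le Ch\rho$. The kernel of $P_{\rho^2}$ at $z_2$ is at least $c\rho^{-d}$ on $B(z_2,2\rho)$. So $w\le Ch\rho$ somewhere in $B(z_2,\rho)$, and Lemma 5 gives $w(z_2)\le Ch\rho$.

Thus (13) holds at $z_2$, with constants independent of $b_1$. If $|z_2|\ge\rho$ and $b_1$ is smooth near $z_2$, maximality gives
$$Lb_1(z_2)\ge\pm LF(z_2)-h^2\ge-(C_2+1)\delta_s.\tag{16}$$

*Step 3.* We make two choices of $b_1$. Both have Lipschitz constant $o(h)$, because $\sigma+hs\le h^{1/A}$. First take
$$b_1=(C_2+2)\,\delta_s\min(|x|,10s)^2/s^2.$$
Then (16) fails for $s\le|z_2|\le5s$, so $z_2\in B_s$. By (15) and (13), $m\le\sup_{B_s}(\pm f)+C\delta_s$. Hence
$$\sup_{B_{2s}}(\pm f)\le\sup_{B_s}(\pm f)+C\delta_s.$$

Second, take $s=\lambda$ and
$$b_1=(C_2+2)\,\delta_s\Big[\min(|x|,10s)^2+a\big(\rho^{-d}-\max(|x|,\rho)^{-d}\big)\Big].$$
For $\rho<|x|\le5s$, the operator $L$ applied to the bracket is at most $2d-2|x|^2-ad|x|^{-d}$. This is at most $-1$ for large $a=a(d)$. So (16) forces $z_2\in B_\rho$.

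Now $P_{\rho^2}b(z_2)\le\delta_\lambda\lambda^C$, and (15) gives $P_{\rho^2}w(z_2)\le C\delta_\lambda\lambda^C$. By the lower bound on the kernel, the average of $w$ over $B_\rho$ obeys a bound of the same form. If $f_0$ is the average of $f$ over $B_\rho$, then $m\le\pm f_0+C\delta_\lambda\lambda^C$. Using both signs, we obtain $|f-f_0|\le C\delta_\lambda\lambda^C$ on $B_\lambda$.

Summing the first estimate over $s=\lambda,2\lambda,4\lambda,\ldots$ completes the proof. ∎

**Proof of Theorem 3(ii).** Take $s=cR$, $r_*=c_0/s$ and $M=h+\Omega/r_*$. Let $|x|\le s/2$ and $p\in\partial f(x)$. If $M\le c_2r_*$, Lemma 4 gives $|p|\le CM$. Otherwise $\Omega\ge c_2r_*^2/2$, and (3) gives $|p|\le2\sqrt\Omega\le C\Omega/r_*$. In both cases $|p|\le C(h+R\Omega)$.

The term $R(h^2+\sigma h)\lambda^C$ is at most $h^2R^3+\sigma hR^2$ if $R\ge\lambda^C$, and is at most $h$ otherwise. ∎

## 4 Quantile Coupling for Sums

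Let $\mu$ be the law of $S_n$, and put $\eta=n^{-(k-1)/2}$. Constants may now depend on $k$, $\alpha$ and the law of $X_1$.

**Proposition 2.** *Let $k\ge3$ and $1/2\le\alpha\le(k-1)/2$. Suppose $X_1$ has an exponential moment, has normal moments up to order $k$, and satisfies $(D_\alpha)$. There are $C,\varepsilon>0$ such that the following holds for large $n$, with $h$ a fixed multiple of $n^{-\alpha}$. Let*
$$\log^2(1/h)\le R\le\begin{cases}\varepsilon\sqrt n,&\alpha=1/2,\\ \varepsilon\sqrt n/\log n,&\alpha>1/2.\end{cases}$$
*Then $hR\le1$, and (A1)–(A3) hold with $A=C$, $\sigma=C(h+\eta R^{k-1})\le1/4$, and $|\nabla V(y)|\le C(h+\eta|y|^k)$ on $\mathbb R^d$.*

**Proof.** *Step 1: splitting the density.* Let $\xi$ be independent of $S_n$, with a smooth even density supported in $B_1$. For a large constant $N$, put
$$\beta=\alpha-\tfrac12,\qquad h_0=Nn^{-\alpha},\qquad\ell=h_0\sqrt n.$$
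We choose a small $\delta$ first, then $N$, then $\varepsilon$. Let
$$M(z)=Ee^{z\cdot X_1},\qquad H(z)=e^{-\sqrt n\,z\cdot y}M(z)^n\,Ee^{\ell z\cdot\xi}.$$
Take a smooth even cutoff $0\le\chi\le1$, equal to one on $B_\delta$ and supported in $B_{2\delta}$. Put $c_n=(\sqrt n/2\pi)^d$. By Fourier inversion, the density of $S_n+h_0\xi$ is $p=q_0+\Delta G_0$, where
$$q_0(y)=c_n\int\chi(t)H(it)\,dt,\qquad G_0(y)=c_n\int(1-\chi(t))\frac{H(it)}{n\,(it)\cdot(it)}\,dt.$$

Near the origin, $K(z)=\log M(z)=z\cdot z/2+O(|z|^{k+1})$. For $|y|\le20R$, let $\theta$ solve $\nabla K(\theta)=y/\sqrt n$. For small $\varepsilon$ we have $\ell|\theta|\le1$ and $|\theta|\le\delta/2$, and also $|\theta|\le1/\log n$ if $\beta>0$. Moreover,
$$\sqrt n\,\theta=y+O(\eta|y|^k),\qquad\log H(\theta)=-|y|^2/2+O(\eta|y|^{k+1}+h_0|y|).$$

For holomorphic $\Psi$, integration by parts gives
$$\int\chi(t)\,[\Psi(\theta+it)-\Psi(it)]\,dt=i\int_0^1\!\!\int(\theta\cdot\nabla\chi(t))\,\Psi(a\theta+it)\,dt\,da.$$
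The same holds with $1-\chi$ for our rapidly decreasing integrands. On the support of $\nabla\chi$, $|v|$ is bounded away from one. We may therefore replace $it$ by $\theta+it$ in the integrals for $q_0$, $G_0$ and their first two derivatives, at a cost of $O(e^{-cn})$. For small $\varepsilon$ this cost is $O(e^{-cn/2})H(\theta)$, which is negligible below.

*Step 2: low frequencies.* Write $\langle y\rangle=1+|y|$ and $e(y)=h_0+\eta\langle y\rangle^{k-1}$. Since $D^2K(z)=I+O(|z|^{k-1})$, Taylor's formula gives, for $|w|\le2\delta\sqrt n$,
$$\big|H(\theta+iw/\sqrt n)/H(\theta)-e^{-|w|^2/2}\big|\le Ce(y)\,e^{-|w|^2/8}.$$
Each derivative in $y$ inserts a coordinate of $-(\sqrt n\theta+iw)$ into the integral. Hence
$$q_0=(2\pi)^{-d/2}H(\theta)(1+O(e)),\quad\nabla\log q_0=-\sqrt n\theta+O(e),\quad D^2\log q_0=-I+O(e).$$
In the last relation the terms containing $\sqrt n\theta$ cancel. Thus $V_0=\log(q_0/\varphi)$ satisfies
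$$|V_0|/\langle y\rangle+|\nabla V_0|\le C(h_0+\eta\langle y\rangle^k),\qquad\|D^2V_0\|\le Ce(y).$$

*Step 3: high frequencies.* We count the peaks of the characteristic function by a separation argument familiar from small ball estimates (Rudelson and Vershynin (2008), Klartag and Sodin (2012)). Put
$$Q(t)=1-\Big|\frac{M(\theta+it)}{M(\theta)}\Big|^2=\frac{2}{M(\theta)^2}\,E\Big[e^{\theta\cdot(X_1+X_2)}\sin^2\frac{t\cdot(X_1-X_2)}2\Big].$$
The function $\sqrt Q$ is even and subadditive, and $Q(t)\ge|t|^2/2$ on $B_\delta$.

If $\beta>0$, condition $(D_\alpha)$ excludes $|v(t)|=1$ for $t\ne0$. So $1-|v(t)|\ge c|t|^{-1/\beta}$ for all $|t|\ge\delta$. The event $|X_1+X_2|\le C\log n$ has probability at least $1-1/(2n)$, and on it the exponential weight is bounded below. Therefore $nQ(t)\ge cn|t|^{-1/\beta}-1$ for $|t|\ge\delta$.

It follows that, for integers $j\ge1$,
$$|t|\ge\delta,\quad nQ(t)\le4j\ \Longrightarrow\ |t|\ge r_j:=c(n/j)^\beta.$$
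This is also true, trivially, when $\beta=0$.

Let $F_j=\{|t|\ge\delta:nQ(t)\le j\}$. By subadditivity, two points of $F_j$ are at distance at most $\sqrt{8j/n}$ or at least $r_j$. Also $|t|\ge r_j$ on $F_j$. Covering by cubes of diameter $r_j/2$ gives
$$\int_{F_j}|t|^{-d-1-m}\,dt\le C(j/n)^{d/2}r_j^{-d-1-m},\qquad m=0,1,2.$$
Since $\xi$ has a smooth density, $|H(\theta+it)|\le CH(\theta)e^{-nQ(t)/2}(\ell|t|)^{-d-1}$. Summing over $j$ with weights $e^{-(j-1)/2}$, we obtain
$$c_n\int_{|t|\ge\delta}|H(\theta+it)|\,|t|^{-m}\,dt\le CN^{-d-1}n^{-m\beta}H(\theta),$$
with $C$ independent of $N$. Also $|z\cdot z|\ge3|t|^2/4$ for $z=\theta+it$ in this region. For large $N$ we conclude that, on $B_{20R}$,
$$|p-q_0|\le q_0/4,\qquad|\nabla G_0|\le Ch_0q_0,\qquad|G_0|\le Ch_0^2q_0.$$

*Step 4: the measure $\nu$.* Let $0\le\omega\le1$ be smooth, equal to one on $B_{10}$ and supported in $B_{20}$. Put $V=\omega(y/R)V_0+a_n$, where the constant $a_n$ makes $q=\varphi e^V$ a probability density. Step 2 gives (A1) and the stated bounds on $V$.

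For small $\varepsilon$ we have $|V_0|\le1+|y|^2/8$, and Chernoff's bound gives $P(|S_n|>5R-1)\le Ce^{-8R^2}$. Testing $p=q_0+\Delta G_0$ against $\omega(2y/R)$ therefore shows that $a_n=O(e^{-8R^2})$.

Let $G$ be $G_0$ plus the Newtonian potential of $\omega(2y/R)(q_0-q)$. On $B_{3R}$ this potential and its gradient are $O(R^3e^{-8R^2})$, whereas $q\ge ce^{-6R^2}$. Hence, on $B_{3R}$,
$$p=q+\Delta G,\qquad p\ge q/2,\qquad|\nabla G|\le C_3h_0q,\qquad|G|\le Ch_0^2q.$$

*Step 5: (A2) and (A3).* We pass from a bounded vector field to a bounded transport, as in Sodin and Tsirelson (2010). Put $a=2C_3h_0$ and $h=a+h_0$. For compact $F\subset B_{2R}$, let $\zeta=(1-\operatorname{dist}(\cdot,F)/a)_+$. Then
$$\Big|\int\zeta(p-q)\Big|=\Big|\int\nabla\zeta\cdot\nabla G\Big|\le\frac12\int_{F^a\setminus F}q.$$
Consequently,
$$\int_{F^a}p-\int_Fq=\int\zeta(p-q)+\int_{F^a\setminus F}\big((1-\zeta)p+\zeta q\big)\ge0.$$
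The same computation applies with $p$ and $q$ exchanged, and with $F^{h_0}$ in place of $F$. Thus $\nu(F)\le\mu(F^h)$ and $\mu(F)\le\nu(F^h)$. Strassen's theorem, applied to
$$\Gamma=\{|y-y'|\le h\}\cup\{\min(|y|,|y'|)\ge2R\},$$
gives (A2).

For $\zeta$ as in (A3), we have $\int\zeta(p-q)=\int G\,\Delta\zeta$. Since $\xi$ is centered,
$$\Big|\int\zeta p-\int\zeta\,d\mu\Big|\le h_0^2\|D^2\zeta\|_\infty\,\mu(B(y,2r))\le h_0^2\|D^2\zeta\|_\infty\,\nu(B(y,3r)).$$
As $q\asymp q(y)$ on $B(y,3r)$, (A3) follows. ∎

**Proof of Theorem 2 and Corollary 1.** Clearly (a) implies (b).

*(c) implies (a) and Corollary 1.* Let $n$ be large and $h\asymp n^{-\alpha}$. The lower bound on $\alpha$ says that $h^{(k+3)/3}\le C\eta$. Considering $h|x|^3\le1$ and $h|x|^3>1$ separately, we get
$$h^2|x|^3\le h+C\eta|x|^k.\tag{17}$$
We claim that, for some $\varepsilon_1>0$,
$$|y-x|\le C(n^{-\alpha}+\eta|x|^k)\quad\text{for }|x|\le\varepsilon_1\sqrt n,\ y\in\partial u(x).\tag{18}$$

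If $|x|\le n^{(k-1)/(2k)}$, apply Proposition 2 with $R=\max\{|x|/c,\log^2(1/h)\}$. Here $\sigma+hR=O(n^{-1/(2k)})$, so Theorem 3(ii) applies with a fixed large $A$. Its bound is at most $C(h+h^2|x|^3+\eta|x|^k)$. Lemma 1 and (17) give (18).

For larger $|x|$ we have $\eta|x|^k\ge1$. Apply Proposition 2 with $1/2$ in place of $\alpha$ and $R=\varepsilon\sqrt n$. Theorem 3(i) and Lemma 1 give $|y-x|\le C(1+\eta|x|^k)$, and (18) follows again. This proves Corollary 1 for large $n$.

Decrease $\varepsilon_1$ so that the right side of (18) is at most $1+|x|/4$. Monotonicity of $\partial u$ along rays shows that $|Z|>\varepsilon_1\sqrt n$ implies $|\widetilde S_n|>\varepsilon_1\sqrt n/2$. Hence, on $\{|\widetilde S_n|\le\varepsilon_1\sqrt n/2\}$, inequality (18) applies and $|Z|\le2(1+|\widetilde S_n|)$. Since $\eta\le n^{-\alpha}$, this gives (a) for large $n$.

For each remaining $n$, $\partial u$ is locally bounded. Also $\partial u^*$ is bounded near zero, because zero is interior to the convex hull of the support of $\mu$. Changing $C$ and $\varepsilon$ covers these finitely many $n$.

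*(b) implies (c).* Decrease $\varepsilon$ so that, for large $n$, $|\widetilde S_n-Z|\le1+|\widetilde S_n|/4$ on the event $\mathcal G=\{|\widetilde S_n|\le\varepsilon\sqrt n\}$. By independence and the law of large numbers,
$$\tfrac12P\Big(\frac{\varepsilon n}4\le|X_1|\le\frac{\varepsilon n}2\Big)\le P\Big(\frac{\varepsilon\sqrt n}8\le|S_n|\le\varepsilon\sqrt n\Big)\le P\Big(|Z|\ge\frac{\varepsilon\sqrt n}{16}\Big)\le e^{-cn}.$$
So $X_1$ has an exponential moment, and therefore $P(\mathcal G^c)\le e^{-cn}$. On $\mathcal G$,
$$|Z|\le2\varepsilon\sqrt n,\qquad|\widetilde S_n-Z|\le C(n^{-\alpha}+\eta|Z|^k).\tag{19}$$

Fix a small real $\theta$ and consider $e^{nK(\theta)}=Ee^{\sqrt n\,\theta\cdot\widetilde S_n}$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most one. Using (19) and letting $n\to\infty$ gives
$$K(\theta)\le\sup_{|x|\le2\varepsilon}\big(\theta\cdot x+C|\theta||x|^k-|x|^2/2\big)\le|\theta|^2/2+C'|\theta|^{k+1}.$$
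The event $\mathcal G\cap\{|Z-\sqrt n\theta|\le1\}$ has probability $e^{-n|\theta|^2/2+o(n)}$. Restricting the expectation to it gives $K(\theta)\ge|\theta|^2/2-C|\theta|^{k+1}$. Thus the cumulants of orders $3,\ldots,k$ vanish.

Finally, let $\beta=\alpha-1/2>0$. As in Bobkov (2018), we compare characteristic functions at a sample size depending on $t$. By (19) and the bound on $P(\mathcal G^c)$, we have $E|\widetilde S_n-Z|\le Cn^{-\alpha}$. Hence
$$|v(t)|^n\le e^{-n|t|^2/2}+C|t|n^{-\beta}.$$
For large $|t|$ take $n=\lceil(4C|t|)^{1/\beta}\rceil$. Then $|v(t)|^n\le1/2$, so $1-|v(t)|\ge1/(2n)\ge c|t|^{-1/\beta}$. This is $(D_\alpha)$. ∎

## 5 Some Examples

**Example 1: Lattice random walks.** Let $X_1$ be uniform on the $2d$ points $\pm\sqrt d\,e_i$. By Theorem 1, the quantile coupling satisfies
$$|\widetilde S_n-Z|\le\frac C{\sqrt n}+\frac Cn|\widetilde S_n|^3\quad\text{for }|\widetilde S_n|\le\varepsilon\sqrt n.$$
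The same holds for every standardized symmetric distribution with an exponential moment. In the lattice case $|v|=1$ at arbitrarily large frequencies, so no coupling permits $\alpha>1/2$.

**Example 2: Four atoms.** Let $X_1=(\epsilon_1+a\epsilon_2)/\sqrt{1+a^2}$, where $\epsilon_1,\epsilon_2$ are independent random signs. This family was studied by Bobkov (2018), and Cramér's condition fails for every $a$. Write $\|t\|$ for the distance from $t$ to the integers. Then
$$1-\big|v(\pi t\sqrt{1+a^2})\big|=1-|\cos\pi t\,\cos\pi at|\asymp\|t\|^2+\|at\|^2.$$
Comparing $t$ with its nearest integer shows that $(D_1)$ is equivalent to $\inf_{m\ge1}m\|ma\|>0$. Thus (1) holds with $\alpha=1$ exactly when $a$ is badly approximable, for instance when $a=\sqrt2$.

**Example 3: Weighted sums without symmetry or smoothness.** Let $X_1$ be any standardized random vector with an exponential moment. Use the periodic weights $1,\sqrt2,-1,-\sqrt2$ of Klartag and Sodin (2012). One block is
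$$Y=(X_1+\sqrt2X_2-X_3-\sqrt2X_4)/\sqrt6,$$
which is standardized and symmetric. With $W=t\cdot(X_1-X_2)$, its characteristic function satisfies
$$1-v_Y(\sqrt6\,t)=1-|v(t)|^2|v(\sqrt2\,t)|^2\ge\tfrac12E\big(2-\cos W-\cos\sqrt2W\big).$$
Since $\sqrt2$ is badly approximable, the integrand is at least $c/W^2$ when $|W|\ge1$. Also $P(c|t|\le|W|\le C|t|)\ge c$, uniformly in the direction of $t$. Hence $Y$ satisfies $(D_1)$. For $n$ divisible by four, the normalized weighted sum therefore satisfies (1) with $\alpha=1$, even when $X_1$ is skewed and lattice valued.
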